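# DEPENDENCE MOVES ONE NUMBER: MEMBERSHIP LEAKAGE FROM CHANNEL MAXIMA UP TO A SHARP $k\log k$ THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized checkpoint can reveal the largest activations of $k$ calibration records on each of $d$ channels. The existing Poisson model of membership inference on such a release assumes independent channels. Its error bound, $O(d/k)$, is uninformative once $d$ is comparable to $k$. We study i.i.d. records with continuous marginals and dependent channels. Under any dependence, the optimal attack on the exact maxima has power close to $\min(1,\delta+\alpha)$ at false-positive rate $\alpha$, where $\delta$ is the probability that the candidate supplies a maximum. Averaged over candidates from the population, the error is at most $3\sqrt{\min(d,k)}/k$, and this order is optimal. The error vanishes uniformly over candidates and laws when $d\le(6/\pi^2-\varepsilon)k\log k$. It can tend to one when $d\ge(6/\pi^2+\varepsilon)k\log k$. For top-$m$ means, noisy maxima and other functions of a fixed number of top values, we bound the error of the Poisson model in terms of how well other channels predict a channel's extremes. For Gaussian copulas with multiple correlations bounded away from one, the average error is polynomially small up to a constant times $k\log k$ channels.

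## 1 Introduction

Post-training quantizers such as SmoothQuant (Xiao et al., 2023) store a per-channel statistic of a small calibration set. Anonymous (2026) recover this statistic from released checkpoints and use it to identify calibration records. Their Theorem 2 describes the resulting test by a Poisson model, with one process of large values for each channel.

That theorem covers a fixed number of independent channels. A typical record supplies $d/k$ of the maxima, so substantial leakage needs $d$ of order $k$ or more, and there the error bound is vacuous. Activations are also dependent. For dependent tails the same paper obtains weak convergence of the release, and points out that this does not give convergence of the testing problem.

An example shows the difficulty. Let the stored maximum of a channel be 12. A candidate with activation 12 is a member, and one with activation 15 is not. Now take a candidate that lies strictly below the release on every channel. If it is a member, only $k-1$ other records produced the release, and otherwise $k$ did. With many dependent channels, the release may allow the attacker to count them. We determine when this can happen. A second difficulty arises for statistics that blend records: other channels may help the attacker undo the blend.

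This paper has three main results. (1) For exact maxima we find the optimal ROC curve under arbitrary dependence, with an error of optimal order for typical candidates in every dimension (§3). (2) We locate the sharp dimension, $(6/\pi^2)k\log k$, below which the approximation holds for all candidates and all laws (§3). (3) We extend the Poisson model to general order-statistic releases on dependent channels whose extremes are hard to predict from one another (§4). All proofs are in App. B.

Table 1: Range of the approximation, for i.i.d. records with continuous marginals and a fixed number $r$ of top values. The constant $c_r$ is defined in (1), and $c_1=\pi^2/6$.

| Result | Release | Dependence | Candidates | Error vanishes for |
|---|---|---|---|---|
| Anonymous (2026), Thm. 2 | channelwise function | none | all | $d=o(k)$, by summing their bound |
| Thm. 1(a) | exact top values | arbitrary | on average | every $d$ |
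| Thm. 1(b, c) | exact top values | arbitrary | all | $c_rd\le(1-\varepsilon)k\log k$, sharp |
| Thm. 2 | blockwise function | bounded blocks, $\max_B\theta_B\to0$ | on average | $d=O(k)$ |
| Cor. 3 | blockwise function | Gaussian copula, bounded blocks, canonical correlations bounded away from 1 | on average | $c_rd\le(1-\varepsilon)k\log k$ |

## 2 The release depends on a core of records

Records are i.i.d. in $\mathbb R^d$ with continuous marginals $F_j$. As in Anonymous (2026), we replace a value $v$ on channel $j$ by its *tail position* $k(1-F_j(v))$, so large activations become small numbers. A record is then a vector $Z\in(0,k)^d$ with uniform marginals. Its joint law $P$ is arbitrary, may change with $k$, and need not have a density. We write $S_n$ for a set of $n$ independent records.

Fix $r\ge1$ and let $k\ge\max(6,r+2)$. The array $H(S)$ lists the $r$ smallest tail positions of $S$ on each channel, in increasing order, padded with $k$ if $|S|<r$. For $r=1$ it is equivalent to the vector of maxima. Let $h_j(S)$ be its last entry on channel $j$, and put

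$$R(S)=\{z: z_j>h_j(S)\text{ for all }j\}.$$

Adding a record from $R(S)$ leaves the array unchanged. The records that appear in $H(S)$ form the *core* of $S$, and the others are *spare*.

**Threat model.** The adversary knows $P$, the release mechanism and a candidate $s\in(0,k]^d$. The release is computed from $H(S_k)$ for a nonmember and from $H(S_{k-1}\cup\{s\})$ for a member. Let $\beta_s(\alpha)$ be the largest power of a randomized test with false-positive rate at most $\alpha$.

Two probabilities and one constant appear throughout:

$$\delta_s=\Pr\big(s\notin R(S_{k-1})\big),\qquad \tau=\mathrm{TV}\big(H(S_k),H(S_{k-1})\big),$$

$$c_r=\int_0^\infty w(u)\,du,\qquad w(u)=-\log\Pr(\mathrm{Poi}(u)\ge r).\tag{1}$$

Here $\delta_s$ is the chance that a member enters the array, and $\tau$ measures how well the array reveals the sample size. For the maximum, $c_1=\sum_{n\ge1}n^{-2}=\pi^2/6$.

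## 3 Exact maxima keep their shape under dependence

In the independent Poisson limit, the optimal power against maxima has the form $\min(1,\delta+\alpha)$ (Anonymous, 2026, Cor. 2). Our first theorem shows how far this form persists at finite $k$, with dependence acting only through $\delta_s$.

**Theorem 1** (Exact top values under arbitrary dependence)**.** *Let the release be the array $H$, and put $\operatorname{err}(s)=\sup_{\alpha\in[0,1]}|\beta_s(\alpha)-\min(1,\delta_s+\alpha)|$. Fix $\varepsilon\in(0,1)$.*

*(a) For every $P$ and $d$,*
$$\int\operatorname{err}(s)\,P(ds)\le\frac{3\sqrt{\min(rd,k)}}{k}.$$

*(b) For every $P$ and $d$,*
$$\sup_s\operatorname{err}(s)=\tau\le C_{r,\varepsilon}\,\frac{\sqrt{\min(d,k)}}{k}\,\exp\Big(\frac{(1+\varepsilon)c_rd}{2k}\Big).$$
*In particular, $\tau=O(\sqrt d/k)$ if $d=O(k)$, and $\tau=O(k^{-\varepsilon^2/2})$ if $c_rd\le(1-\varepsilon)k\log k$.*

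*(c) If $k\to\infty$ and $c_rd\ge(1+\varepsilon)k\log k$, there are laws $P$ for which the median candidate $s=(k/2,\dots,k/2)$ has $\delta_s\to0$ but is detected with power tending to one at a level tending to zero. Hence $\operatorname{err}(s)\to1$.*

*(d) There is an absolute constant $c>0$ such that, for all $d$ and $k$, some $P$ has $\tau\ge c\sqrt{\min(d,k)}/k$. For $r=1$ the same lower bound holds for the average in (a).*

**Spare records hide the sample size.** While $d$ is well below $k/r$, spare records exist by counting. Beyond that point there are enough array entries to hold every record. The main step of the proof shows that, below the threshold and under any dependence, about $ke^{-c_rd/k}$ records or more are still spare with high probability (Lemma 2). Their number is uncertain to the attacker, which masks the difference between $k$ and $k-1$. The threshold is where this guaranteed supply runs out.

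**Weak convergence is enough for exact top values.** The next corollary closes, for these releases, the gap left after Proposition 4(ii) of Anonymous (2026).

**Corollary 1** (Tail dependence)**.** *Fix $d$ and $s$. Suppose $H(S_k)$ converges weakly to the array $\Gamma$ of a Poisson process with some exponent measure. Then, for the release $H$, $\beta_s$ converges uniformly to the power function of the limiting experiment. That function is $\min(1,\delta+\alpha)$, where $\delta$ is the probability that $s$ enters $\Gamma$.*

**Independence is not the worst case.** With independent channels and $d/k\to\lambda$, a random member owns a maximum with probability tending to $1-e^{-\lambda}$. Dependence can raise the exponent, but only by the factor $\pi^2/6$.

**Corollary 2** (A universal $d/k$ bound)**.** *Let $d/k\to\lambda\in(0,\infty)$. For any laws $P$ and any randomized release computed from $H$,*
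$$\limsup_{k\to\infty}\int\sup_\alpha\big(\beta_s(\alpha)-\alpha\big)\,P(ds)\le1-e^{-c_r\lambda}.$$
*The constant $c_r$ is optimal. For suitable laws and the release $H$, the lower limit is at least $1-\exp(-c_r\lambda+O(\log\lambda))$ as $\lambda\to\infty$.*

## 4 Does the Poisson model hold for mixtures?

It does when extremes are hard to predict. Some condition is needed, since two copies of one channel do not behave like two independent channels. We therefore group the channels into blocks and allow any dependence within a block.

**Releases and the model.** Fix a partition of the channels. Each block $B$ releases $\psi_B(H_B,V_B)$, where $H_B$ is its part of the array and $\psi_B$ is measurable. The noises $V_B$ are independent of each other and of the data. Single-channel blocks cover top-$m$ means with $m\le r$, rounding and dithers. A signed range uses a block of two channels, one for each endpoint.

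The *block Poisson model* replaces $H_B$ by the array $\Gamma_B$ of a Poisson process with intensity $kP_B$, where $P_B$ is the law of $Z_B$. The processes are independent across blocks, and membership adds the point $s_B$ to each. For single-channel blocks this is the model of Anonymous (2026), with tail positions capped at $k$.

Let $\beta_s^\star$ be the power function of this model, and set both power functions to one for $\alpha>1$. We compare them by

$$\Delta(s)=\inf\{e\ge0:\ \beta_s(\alpha)\le\beta^\star_s(\alpha+e)+e\ \text{ and }\ \beta^\star_s(\alpha)\le\beta_s(\alpha+e)+e\ \text{ for all }\alpha\}.$$

**Predictability of extremes.** For a block $B$, let $W=(\min(Z_j,8\log k))_{j\notin B}$ record the tails of the other channels. Let $Q$ be its law and $Q_z$ its conditional law given $Z_B=z$. For laws $Q',Q$ with densities $g',g$, define the skewed Vincze–Le Cam divergence

$$D_m(Q'\|Q)=\int\frac{(g'-g)^2}{g'+mg}\ \le\ \frac{\chi^2(Q'\|Q)}{m}.$$

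Put $f(z)=\sqrt{D_k(Q_z\|Q)}$ and

$$\theta_B=\mathbb E\sum_{z\in C_B}f(z),$$

where $C_B$ is the core of the $B$-coordinates of $S_{k-1}$. For a bounded block, $\theta_B$ is small when an extreme value in $B$ changes the likelihood of the rest of the record by a factor much smaller than $k$. The rest of the record then cannot single it out among $k$ records.

**Theorem 2** (Poisson model for dependent channels)**.** *For every $P$, $d$, partition, blockwise release and candidate,*
$$\Delta(s)\le\tau+C_r\Big[\sum_B\min\Big\{\sum_{j\in B}e^{-s_j/2},\ \theta_B+\frac{|B|^2}{k}\Big\}+\frac d{k^4}\Big],$$
*where $\tau$ obeys Theorem 1(b). If $\theta_B+|B|^2/k\le\zeta\le1$ for every block, then*
$$\int\Delta(s)\,P(ds)\le\tau+C_r\,\frac dk\,\zeta\log\frac e\zeta .$$

Independent channels have $\theta_B=0$, which recovers the rate $O(1/k)$ for fixed $d$. A single block also has $\theta_B=0$, so for fixed $d$ the model with intensity $kP$ has that rate under arbitrary dependence. In high dimension, a block contributes to the sum appreciably only if the candidate is extreme there. This is why bounded blocks with $\max_B\theta_B\to0$ suffice at $d=O(k)$, however slow the convergence.

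**Corollary 3** (Gaussian copulas)**.** *Let $P$ have a Gaussian copula and let all blocks have size at most $b$. Suppose the squared canonical correlations between each block and its complement are at most $\rho<1$. Then*
$$\theta_B\le C_{r,b,\rho}\,k^{-(1-\rho)/(2+2\rho)}.$$
*Hence, for fixed $r,b,\rho,\varepsilon$ and $c_rd\le(1-\varepsilon)k\log k$, every blockwise release has $\int\Delta\,dP=O(k^{-c})$ for some $c=c(\rho,\varepsilon)>0$.*

For single-channel blocks the hypothesis holds whenever the correlation matrix has smallest eigenvalue at least $1-\rho$. Its largest eigenvalue is unrestricted, so strong common factors are allowed.

## 5 Discussion, Related Work, and Limitations

**Implications.** For exact maxima, the exact-match test is nearly optimal for typical candidates under any dependence. An auditor need only estimate $\delta_s$. For mixtures, a high canonical correlation between two groups of channels is a reason to model them as one block.

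**Related work.** Membership tests on released means originate in genomics (Homer et al., 2008; Sankararaman et al., 2009), and Azize & Basu (2025) analyze a fixed target. We compare experiments through their power functions, as Dong et al. (2022) do. The closest work is Anonymous (2026), from which we take the experiment, the tail scale and the independent Poisson model.

Total variation limits for extremes are classical (Reiss, 1989). For independent channels, standard Hellinger tensorization already improves $d/k$ to order $\sqrt d/k$, and we do not claim that case as new. In fixed dimension, Mikhailov (1974) characterizes asymptotic independence of extreme order statistics, Feidt (2013) gives Poisson process bounds, and Falk et al. (2020) prove strong convergence of maxima under smoothness conditions on the copula.

The core is a stable compression set. Campi & Garatti (2023) bound the risk of such a set by comparing different sample sizes, and Garatti & Campi (2026) obtain a margin of order $k^{-1/2}$. Lemma 1 uses their device, and the estimate behind Theorem 1(a) is a version of their bounds in expectation. The formula for the law of the core belongs to the theory of random hulls (Efron, 1965; Last & Molchanov, 2026). The scale $\sqrt d/k$, and the hiding of one draw by shuffling, appear in sample amplification (Axelrod et al., 2022). Lemma 3 is a truncated form of that $\chi^2$ argument. The proof of Lemma 2 exposes high-degree elements first, in the spirit of Kleitman & Winston (1982). To our knowledge, the distribution-free count of spare records, the sharp threshold and Theorem 2 are new.

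**Limitations.** The results are theoretical. They assume fixed $r$, continuous marginals and an adversary who knows $P$. Errors are additive, so the bounds do not resolve very small false-positive rates for mixtures at practical $k$. Theorem 1 concerns unrounded values, and rounded ones fall under Theorem 2. The condition on $\theta_B$ is sufficient. We have not shown that it is necessary, or checked it on real activations. The threshold is sharp over all laws, and a particular law may tolerate many more channels.

## 6 Conclusion

For exact maxima, dependence changes the probability of an exact match and almost nothing else. This holds for typical candidates in every dimension, and for all candidates below $(6/\pi^2)k\log k$ channels. For statistics that blend records, the Poisson model remains valid on average at $d=O(k)$, provided that the extremes of each bounded block are hard to predict from the other channels.

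## References

Anonymous. The calibration set is in the checkpoint: How release geometry governs membership leakage in post-training quantization. Submission to ICLR 2027, 2026.

B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

A. Azize and D. Basu. Some targets are harder to identify than others: Quantifying the target-dependent membership leakage. In *AISTATS*, 2025.

M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society Series B*, 84, 2022.

B. Efron. The convex hull of a random set of points. *Biometrika*, 52, 1965.

M. Falk, S. A. Padoan, and S. Rizzelli. Strong convergence of multivariate maxima. arXiv:1903.10596, 2020.

A. Feidt. Stein's method for multivariate extremes. arXiv:1310.2564, 2013.

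H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

S. Garatti and M. C. Campi. Learning by compression: Risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4, 2008.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

G. Last and I. Molchanov. Efron type identities for stopping sets and Poisson hulls. arXiv:2608.06038, 2026.

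V. G. Mikhailov. Asymptotic independence of components of multivariate extreme order statistics. *Teoriya Veroyatnostei i ee Primeneniya*, 19, 1974.

R.-D. Reiss. *Approximate Distributions of Order Statistics*. Springer, 1989.

S. Sankararaman, G. Obozinski, M. I. Jordan, and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 41, 2009.

G. Xiao, J. Lin, M. Seznec, H. Wu, J. Demouth, and S. Han. SmoothQuant: Accurate and efficient post-training quantization for large language models. In *ICML*, 2023.

## A Setup and standard tools

Besides Chernoff's bound, we use three published inequalities.

- **Harris (1960).** Increasing events $A_i$ of independent coins satisfy $\Pr(\bigcap A_i)\ge\prod\Pr(A_i)$.
- **Finner (1992).** If $f_i\ge0$ are functions of independent variables, and each variable enters at most $\kappa$ of them, then $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^\kappa)^{1/\kappa}$.
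- **Joag-Dev & Proschan (1983).** The entries of independent uniform permutations are negatively associated. In particular, decreasing events $A_i$ that depend on disjoint sets of entries satisfy $\Pr(\bigcap A_i)\le\prod\Pr(A_i)$.

A binomial or Poisson variable $Y$ satisfies $\Pr(Y<r)\le4^r\,\mathbb E4^{-Y}\le4^re^{-3\mathbb EY/4}$. Hence, for $n\ge k-2$ and $u\le k$,

$$\Pr(\mathrm{Bin}(n,u/k)<r)\le4^re^{-u/2},\qquad\Pr(\mathrm{Poi}(u)<r)\le4^re^{-u/2}.\tag{2}$$

The function $w$ is decreasing, decays exponentially, and is at most $r\log(1/u)+O(1)$ on $(0,1]$. So $c_r$ is finite. Almost surely no two records tie on any channel.

## B Proofs

**The law of the core.** A subset $C\subset S$ is the core of $S$ exactly when $C$ is its own core and $S\setminus C\subset R(C)$. Write $N=|C|$ and $p=P(R(C))$. Summing over the possible index sets shows that, with respect to one fixed measure, the core has density

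$$\binom nNp^{\,n-N}\ \text{ for }S_n,\qquad\frac{k^N}{N!}e^{-k(1-p)}\ \text{ for a Poisson process of intensity }kP.\tag{3}$$

The fixed measure is the sum over $N$ of $P^{\otimes N}$, restricted to tuples that are their own core, with the order forgotten. Given the core of $S_n$, the spare records are i.i.d. with law $P(\cdot\mid R(C))$.

Until the proof of Theorem 2, $N$, $p$ and $K=k-N$ refer to $S_k$. Put $n_0=\min(rd,k)$, so that $N\le n_0$. Let $P_n$ be the law of $H(S_n)$, and let $A_s$ be the set of arrays with $h_j<s_j$ for all $j$. Define

$$\tau_s=\sup_{A\subset A_s}\big(P_k(A)-P_{k-1}(A)\big)\le\tau .$$

**Lemma 1** (One record fewer)**.** *We have $\int\tau_s\,P(ds)\le3\sqrt{n_0}/k$. For every $\mu>0$,*
$$\tau\le3\sqrt{n_0/(k\mu)}+\Pr(K<\mu).$$

*Proof.* By (3), the density of the core for $k-1$ records, divided by that for $k$ records, is $K/(kp)$. We read this as zero if $K=0$. If $K\ge1$, then $p>0$ almost surely. The array is a function of the core, so

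$$\tau\le\mathbb E\Big(1-\frac K{kp}\Big)_+,\qquad\int\tau_s\,P(ds)\le\mathbb E\,p\Big(1-\frac K{kp}\Big)_+=\mathbb E\Big(p-\frac Kk\Big)_+.$$

Fix an integer $a\ge1$ and put $y=(K+a)/(k+a)$. By (3), the density ratio for $k+a$ against $k$ records is

$$\prod_{i=1}^a\frac{(k+i)p}{K+i}\ge(p/y)^a,$$

and it has expectation at most one. Let $\xi=(1-y/p)_+$, with $\xi=0$ if $p=0$. Then $\xi\le\log_+(p/y)\le(p/y)^a/a$, so $\mathbb E\xi\le1/a$. Also $0\le y-K/k\le aN/k^2$.

It follows that $(p-K/k)_+\le\xi+an_0/k^2$. The choice $a=\lceil k/\sqrt{n_0}\rceil\le2k/\sqrt{n_0}$ proves the first claim.

On $\{K\ge\mu\}$, the inequality $(1-uv)_+\le(1-u)_++(1-v)_+$ for $u,v\ge0$ gives

$$\Big(1-\frac K{kp}\Big)_+\le\xi+\frac{y-K/k}{y}\le\xi+\frac{an_0}{k\mu}.$$

Take $x=\sqrt{n_0/(k\mu)}$ and $a=\lceil1/x\rceil$. Then $\tau\le2x+x^2+\Pr(K<\mu)$. This proves the second claim if $x\le1$, and the claim is trivial otherwise. □

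**Spare records under arbitrary dependence.** Harris's and Jensen's inequalities bound the expected number of spare records. That number need not concentrate, because one record can be extreme on many channels. The proof removes such records first.

**Lemma 2** (Spare records)**.** *Fix $r$ and $\varepsilon\in(0,1)$. For $k\ge k_0(r,\varepsilon)$, every $d$ with $c_rd\le(1-\varepsilon)k\log k$, and every $P$,*
$$\Pr\big(K<(1-\varepsilon)m\big)\le1/k,\qquad m=k\,e^{-(1+\varepsilon)c_rd/k}.$$

*Proof.* All estimates below are uniform in $P$ and $d$. Note that $m\ge k^{\varepsilon^2}$. Put

$$\eta=\varepsilon/16,\quad q=(\log k)^{-2},\quad n=\lfloor(1-\eta)k/q\rfloor,\quad L=\lceil\log^4k\rceil,\quad M=\lceil\log^6k\rceil .$$

Draw a pool of $n$ records, and keep each according to an independent coin of bias $q$. Realize $S_k$ as the first $k$ terms of the sequence of kept records followed by fresh ones. With probability $1-e^{-\Omega(k)}$, it contains all kept records. A spare record remains spare when records are added. It therefore suffices to count spare records in the kept set. Condition on the pool, and order each channel by increasing tail position.

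*Step 1: expose the influential records.* Let $U$ be the set of records whose coins are unexposed, initially the whole pool. For each channel $j$ and $t\le L$, let

$$b_{jt}=\big(r-\#\{\text{exposed kept records that precede the }t\text{-th record of }U\text{ on channel }j\}\big)_+ .$$

Call a record *active* on $j$ if it is the $t$-th record of $U$ on that channel for some $t\le L$ with $b_{jt}>0$. While some record is active on at least $M$ channels, expose its coin and remove it from $U$. Abort if $\lfloor\eta n\rfloor$ coins have been exposed.

A removal can only move the $t$-th record of $U$ later, so no $b_{jt}$ increases. If the removed record is kept, then $b_{jt}$ drops at every position where it was active, because it precedes the new occupant. The sum of the $b_{jt}$ starts at $rdL$. Hence at most $rdL/M=O(k/\log k)$ exposed records are kept.

The exposed coins are i.i.d., and $\lfloor\eta n\rfloor$ of them have $\Omega(k)$ expected successes. So the procedure aborts with probability $e^{-\Omega(k)}$. Condition on a run that does not abort. Now $|U|\ge(1-\eta)n$, every record is active on fewer than $M$ channels, and the coins in $U$ are still i.i.d.

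*Step 2: bound the mean.* Let $U'$ consist of the records of $U$ that are not among its first $r$ on any channel. Since $qrd=o(k)$,

$$q|U'|\ge q(|U|-rd)\ge(1-4\eta)k .$$

For $i\in U'$, let $I_i$ indicate that $i$ is kept and that, on every channel where $i$ is active, at least $r$ of its predecessors in $U$ are kept.

Except with probability $d\,4^re^{-3qL/4}=o(1/k)$, every channel has $r$ kept records among the first $L$ of $U$. On that event $I_i=1$ implies that $i$ is spare. Indeed, on a channel where $i$ is inactive, either it comes after those $L$ records or it has $r$ exposed kept predecessors.

For $t>r$ we claim that

$$\Pr(\mathrm{Bin}(t-1,q)\ge r)\ge e^{-w(q(t-r))}.\tag{4}$$

The waiting times between successes can be written as $\lceil E_a/h\rceil$, with $E_a$ standard exponential and $h=-\log(1-q)\ge q$. The $r$-th success therefore comes strictly before time $(E_1+\dots+E_r)/q+r$. This time is at most $t$ with probability $\Pr(\mathrm{Poi}(q(t-r))\ge r)$, which proves (4).

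Let $t_{ij}$ be the position of $i$ in $U$ on channel $j$. Harris's inequality and (4) give

$$\mathbb EI_i\ge q\exp\Big(-\sum_jw\big(q(t_{ij}-r)\big)\Big).$$

On each channel the positions are distinct, and $w$ is decreasing. Hence

$$\sum_{i\in U'}\sum_jw\big(q(t_{ij}-r)\big)\le d\sum_{t\ge1}w(qt)\le c_rd/q .$$

Jensen's inequality now yields

$$\Lambda:=\sum_{i\in U'}\mathbb EI_i\ge q|U'|\exp\Big(-\frac{c_rd}{q|U'|}\Big)\ge(1-\varepsilon/4)\,m,$$

where we used $4\eta=\varepsilon/4$ and $(1-\varepsilon/4)^{-1}\le1+\varepsilon$.

*Step 3: concentrate.* The value $b_{jt}$ is nonincreasing in $t$. So a predecessor in $U$ of an active record is active on the same channel. Each coin therefore enters at most $\kappa=ML+1$ of the $I_i$. Finner's inequality gives

$$\mathbb E\exp\Big(-\frac v\kappa\sum I_i\Big)\le\exp\Big(-\frac\Lambda\kappa(1-e^{-v})\Big)\qquad(v>0).$$

Take $v=\varepsilon/2$ and use $1-e^{-v}\ge v-v^2/2$. By Markov's inequality,

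$$\Pr\Big(\sum I_i\le(1-\varepsilon/2)\Lambda\Big)\le e^{-\varepsilon^2\Lambda/(8\kappa)}=o(1/k).$$

Finally, $(1-\varepsilon/2)\Lambda\ge(1-\varepsilon)m$, and the failure probabilities sum to $o(1/k)$. □

**Proof of Theorem 1.** We first show that $\operatorname{err}(s)\le\tau_s$. With probability $\delta_s$, a member's array contains $s_j$ on some channel $j$. This exact match has probability zero for a nonmember. The remaining part of the member law is $P_{k-1}$ restricted to $A_s$.

Adding a record enlarges $R$, so $e:=P_k(A_s)-P_{k-1}(A_s)$ lies in $[0,\tau_s]$. On $A_s$, the negative part of $P_k-P_{k-1}$ thus has mass at most that of the positive part, which is $\tau_s$. Every level-$\alpha$ test $\varphi$ therefore has power at most

$$\delta_s+\int_{A_s}\varphi\,dP_{k-1}\le\delta_s+\alpha+\tau_s .$$

Conversely, declare membership on an exact match, and on $A_s$ with probability $\min(1,\alpha/P_k(A_s))$. If $\alpha\ge P_k(A_s)$, this test has power one. Otherwise its power is $\delta_s+\alpha-\alpha e/P_k(A_s)\ge\delta_s+\alpha-\tau_s$.

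*(a)* Integrate the bound $\operatorname{err}(s)\le\tau_s$ and apply Lemma 1.

*(b)* We have $\operatorname{err}(s)\le\tau$ for all $s$. For $s=(k,\dots,k)$ we have $\delta_s=0$ and the experiment is $(P_k,P_{k-1})$, so equality holds.

By enlarging the constant we may assume that $k$ is large. If $(1+\varepsilon)c_rd\ge k\log k$, then $d\ge k$ and the claimed bound is at least $C_{r,\varepsilon}$, so it is trivial. Otherwise $c_rd\le(1-\varepsilon/2)k\log k$. Lemma 2, applied with $\varepsilon/2$, gives $\Pr(K<\mu)\le1/k$ for $\mu=\frac k2e^{-(1+\varepsilon)c_rd/k}$. Substitute this in Lemma 1.

*(c)* Let $\sigma$ be a uniform permutation of $\{1,\dots,d\}$, let $V$ be an independent uniform variable on $(0,1)$, and set

$$Z_j=k(\sigma(j)-V)/d.\tag{5}$$

The marginals are uniform on $(0,k)$. If record 1 is spare, then on each channel $j$ at least $r$ other records $i$ have $\sigma_i(j)\le\sigma_1(j)$. Given $\sigma_1$, these are decreasing events that depend on disjoint sets of entries. Negative association gives

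$$\frac{\mathbb EK}k\le\prod_{t=1}^d\Pr\big(\mathrm{Bin}(k-1,t/d)\ge r\big).\tag{6}$$

Take $d=\lceil(1+\varepsilon)k\log k/c_r\rceil$. Larger $d$ follows by repeating channels. The negative logarithm of the product in (6) equals

$$\frac dk\int_0^k-\log\Pr\big(\mathrm{Bin}(k-1,\lceil ud/k\rceil/d)\ge r\big)\,du .$$

The integrand is nonnegative and tends to $w(u)$. By Fatou's lemma the integral is at least $c_r-o(1)$. Hence $\mathbb EK\le k^{-\varepsilon+o(1)}\to0$.

The fractional part of $dZ_j/k$ determines $V$, and different records have different $V$. A nonmember's array thus shows $k$ distinct fractional parts with probability tending to one. For the median candidate, (2) gives $\delta_s\le d\,4^re^{-k/4}\to0$. A member's array therefore shows at most $k-1$ distinct fractional parts with probability tending to one. Counting them is the required test.

*(d)* First let $r=1$ and $d\le k$, and take independent channels. Then $p=e^{-G/k}$ with $G\sim\mathrm{Gamma}(d,1)$. The one-dimensional densities give $dP_{k-1}/dP_k=p_0/p$, where

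$$p_0=(1-1/k)^d\ge e^{-(d+2)/k}.$$

Declare membership on an exact match and on $A_s\cap\{p<p_0\}$. The power of this test exceeds $\delta_s$ plus its level by $\mathbb E[(p_0/p-1)_+\mathbf 1_{A_s}]$. Averaging over $s$ gives

$$\int\operatorname{err}\,dP\ge\mathbb E(p_0-p)_+\ge e^{-2}\big(1-e^{-\sqrt d/k}\big)\Pr\big(G\ge d+2+\sqrt d\big).$$

The last probability is positive for each $d$ and has a positive limit by the central limit theorem. So the right side is at least $c\sqrt d/k$. By (b) the same bound holds for $\tau$, and increasing $r$ cannot decrease $\tau$. For $d>k$, repeat channels. □

**Proof of Corollary 1.** By Theorem 1(b), $\tau\to0$, so $H(S_{k-1})$ also converges weakly to $\Gamma$. The entries of $\Gamma$ have Gamma laws, so $A_s$ is a continuity set and $\delta_s\to\delta$. Theorem 1(b) then gives uniform convergence to $\min(1,\delta+\alpha)$. The first part of the proof of Theorem 1, with both $P_k$ and $P_{k-1}$ replaced by the law of $\Gamma$, shows that this is the power function of the limit. □

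**Proof of Corollary 2.** Post-processing cannot increase power, so $\beta_s(\alpha)-\alpha\le\delta_s+\operatorname{err}(s)$, where $\operatorname{err}$ refers to the release $H$. Exchangeability gives $\int\delta_s\,dP=1-\mathbb EK/k$. Apply Theorem 1(a) and Lemma 2, and let $\varepsilon\downarrow0$.

For optimality, take the law (5) and note that $\beta_s(0)\ge\delta_s$ for the release $H$. Keeping finitely many factors in (6), and then letting their number grow, gives $\limsup\mathbb EK/k\le\exp(-\sum_{t\ge1}w(t/\lambda))$. Finally,

$$\sum_{t\ge1}w(t/\lambda)\ge\lambda\int_{1/\lambda}^\infty w=c_r\lambda-O(\log\lambda).\qquad\square$$

**Hiding one draw.** Let $\|\cdot\|$ be the total mass norm on signed measures, and define

$$t_m(Q')=\frac12\Big\|\frac1m\sum_{i=1}^mQ^{\otimes(i-1)}\otimes(Q'-Q)\otimes Q^{\otimes(m-i)}\Big\|.$$

This is the total variation distance between two multisets: $m$ draws from $Q$, and $m-1$ such draws together with one from $Q'$. It is a seminorm of $Q'-Q$.

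**Lemma 3** (Shuffling)**.** *For $1\le m\le k$, $\ t_m(Q')\le3\sqrt{(k/m)\,D_k(Q'\|Q)}$.*

*Proof.* Write $D=D_m(Q'\|Q)$. Let $A=\{g'\le mg,\ g>0\}$, $\phi=(g'/g-1)\mathbf 1_A$, and $a=\int_{A^c}(g'-g)$. On $A^c$ we have $g'\ge g$, and $\mathbb E_Q\phi=-a$. Splitting $Q'-Q$ over $A$ and $A^c$, with $W_i$ i.i.d. from $Q$,

$$2t_m\le a+\mathbb E\Big|\frac1m\sum_{i=1}^m\phi(W_i)\Big|\le2a+\sqrt{\mathbb E_Q\phi^2/m}.$$

On $A$ we have $g'+mg\le2mg$, so $\mathbb E_Q\phi^2/m\le2D$. On $A^c$ we have $g'+mg\le2g'$, so Cauchy–Schwarz gives $a\le\sqrt{2D}$. Thus $t_m\le3\sqrt D$. Finally, $D\le(k/m)D_k$ because $g'+kg\le(k/m)(g'+mg)$. □

**Separating one block.** Let $H'$ and $\Gamma'_B$ be $H(S_{k-1})$ and $\Gamma_B$ with every entry capped at $8\log k$.

**Lemma 4** (Decoupling)**.** *Let $B$ be a block of size $b$. The law of $H'$ is within $30\theta_B+5(rb)^2/k$ in total variation of the law obtained by replacing $H'_B$ with an independent copy of $\Gamma'_B$.*

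*Proof.* We may assume $rb\le k/2$, since otherwise the bound exceeds one. In this proof $C$, $N$, $R$ and $p$ refer to the $B$-coordinates of $S_{k-1}$, so $N\le rb$. Let $\mathcal W$ be the multiset of the $k-1$ vectors $W$. The core $C$ determines $H'_B$, and $\mathcal W$ determines the rest of $H'$.

Given $C$, the multiset $\mathcal W$ consists of independent draws. There is one from $Q_z$ for each $z\in C$, and there are $k-1-N$ from $Q_R=p^{-1}\int_RQ_z\,P_B(dz)$. Since $\int Q_z\,P_B(dz)=Q$,

$$Q_R-Q=-\frac1p\int_{R^c}(Q_z-Q)\,P_B(dz).\tag{7}$$

Replace these draws by draws from $Q$ one at a time, starting with those from $Q_R$. At the $m$-th replacement, $m-1$ draws from $Q$ are already present. Adding the other independent draws to both multisets cannot increase their distance. So replacing a draw from $Q'$ at this step costs at most $t_m(Q')$.

By (7), Lemma 3 and $\sum_{m\le k}\sqrt{k/m}\le2k$, the draws from $Q_R$ cost at most $(6k/p)\int_{R^c}f\,dP_B$ in total. For the core draws, $m\ge k-N\ge k/2$, so they cost at most $5\sum_{z\in C}f(z)$. After all replacements the multiset has the unconditional law of $\mathcal W$.

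Exchangeability gives

$$\theta_B=(k-1)\,\mathbb E\int_{R(S_{k-2})^c}f\,dP_B\ \ge\ \frac k2\,\mathbb E\int_{R^c}f\,dP_B,\tag{8}$$

where $R(S_{k-2})$ is also computed on the block. Moreover $\mathbb E(1-p)\le rb/k$, so $\Pr(p<1/2)\le2rb/k$. Averaging over $C$, the law of $(C,\mathcal W)$ is within $24\theta_B+5\theta_B+2rb/k$ of the product of its marginals.

It remains to compare $C$ with the core of the Poisson process. Put $u=k(1-p)$. By (3), the density ratio is

$$\prod_{i=1}^N\Big(1-\frac ik\Big)\,p^{\,k-1-N}e^{u}\ \ge\ 1-\frac{(rb)^2}k-\frac{u^2}k .$$

Here we used $p^ke^u\ge(1-u^2/k^2)^k\ge1-u^2/k$. Under the Poisson law $u\le\sum_{j\in B}h_j$, and each $h_j$ is a $\mathrm{Gamma}(r,1)$ variable capped at $k$. Hence $\mathbb Eu^2\le b^2r(r+1)\le2(rb)^2$. The two cores are therefore within $3(rb)^2/k$ in total variation. Adding the errors proves the lemma. □

**Proof of Theorem 2.** Changing the law under each hypothesis by at most $e$ in total variation moves the power function by at most $e$ in the distance that defines $\Delta$. That distance obeys the triangle inequality. Let $J$ be the set of blocks for which the second term of the minimum is the smaller. We modify the two experiments in four steps.

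1. In the true experiment, replace $H(S_k)$ by $H(S_{k-1})$ under the nonmember hypothesis. This costs $\tau$. In both experiments, membership now means inserting $s$ into a common background array.
2. In both experiments, stop inserting $s$ on blocks outside $J$. By (2), this costs at most $2\cdot4^r\sum_{B\notin J}\sum_{j\in B}e^{-s_j/2}$.
3. In both experiments, cap the background entries at $8\log k$. By (2), this costs at most $2\cdot4^rd/k^4$.
4. In the true experiment, replace $H'_B$ by an independent $\Gamma'_B$ for each $B\in J$ in turn. Lemma 4 applies at every stage, because discarding the blocks already replaced cannot increase total variation. This costs at most $\sum_{B\in J}(30\theta_B+5r^2|B|^2/k)$.

The two experiments now agree on $J$. In each, the release outside $J$ is independent of the release on $J$ and has the same law under both hypotheses. Deleting it leaves the power function unchanged. The two power functions thus coincide, which proves the first bound.

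For the second, the sum over blocks is at most $\sum_j\min(e^{-s_j/2},\zeta)$. Each $s_j$ is uniform on $(0,k)$, so

$$\mathbb E\min(e^{-s_j/2},\zeta)\le\frac1k\int_0^\infty\min(e^{-u/2},\zeta)\,du=\frac2k\,\zeta\log\frac e\zeta .$$

The term $d/k^4$ is absorbed because $\zeta\ge1/k$. □

**Proof of Corollary 3.** In canonical coordinates, the Gaussian variables of $B$ form a standard normal vector $T$ of dimension at most $b$. The complement is equivalent to variables $\sqrt{\rho_a}\,T_a+\sqrt{1-\rho_a}\,\xi_a$, with $\rho_a\le\rho$ and independent standard normal $\xi_a$, together with variables independent of all of these.

Put $\gamma=2\rho/(1+\rho)<1$. Capping cannot increase the $\chi^2$ divergence, so a Gaussian integral gives, for the value $t$ of $T$ that corresponds to $z$,

$$1+\chi^2(Q_z\|Q)\le\prod_a(1-\rho_a^2)^{-1/2}\exp\Big(\frac{\rho_at_a^2}{1+\rho_a}\Big)\le Ce^{\gamma|t|^2/2}.$$

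Hence $f(Z_B)\le Ck^{-1/2}e^{\gamma|T|^2/4}$.

Fix $j\in B$ and condition on $Z_j=u$. Then $|T|^2$ equals $x^2$ plus a chi-square variable with fewer than $b$ degrees of freedom, where $x=\Phi^{-1}(1-u/k)$. The Gaussian tail bound gives $e^{x^2/2}\le k/\min(u,k-u)$. Since $\gamma/4<1/2$, the chi-square factor has finite expectation, and

$$\mathbb E[f(Z_B)\mid Z_j=u]\le Ck^{-(1-\gamma)/2}\min(u,k-u)^{-\gamma/2}.$$

The identity in (8), a union bound over $j\in B$, and (2) yield

$$\theta_B\le4^r\sum_{j\in B}\int_0^ke^{-u/2}\,\mathbb E[f(Z_B)\mid Z_j=u]\,du\le Ck^{-(1-\gamma)/2}.$$

Since $1-\gamma=(1-\rho)/(1+\rho)$, this is the stated bound. The last claim follows from Theorem 2 and Theorem 1(b), because $d/k=O(\log k)$. □
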